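\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\pref}{\mathrel{\rhd}}
\newcommand{\Dc}{\mathbb{D}_c}
\newcommand{\Dp}{\mathbb{D}_p}
\newcommand{\Bell}{\mathrm{Bell}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stable Schemes in Coalition Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Witzel proved that if a $\Dc$-stable partition of $n$ players exists, then all iterations of the merge and split rules end in it. We replace their hypothesis by a strictly weaker one, the existence of a stable scheme, and show that it is necessary and sufficient for the outcome to be unique in every group of players. The criterion can be tested with $(3^n-1)/2$ comparisons, which is asymptotically optimal, and it has a counterpart for transfers and swaps. In contrast, under the Strong Exponential Time Hypothesis, deciding uniqueness for the grand coalition alone takes essentially as long as enumerating all partitions, even in TU-games. If the scheme is monotone, as it is in the $\Dc$-stable case, and coalitions split only into their best partitions, then the outcome is reached within $3n^2/2$ steps. Without monotonicity exponentially many steps can be unavoidable.
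\end{abstract}

\section{Introduction}

\subsection{Approach}

Suppose that coalitions merge or split whenever the result is preferred according to a fixed comparison relation. When is the final partition independent of the initial one and of the order of the moves? The main theorem of Apt and Witzel \cite{AW09} gives a sufficient condition: the existence of a $\Dc$-stable partition.

This condition asks for a single partition whose restriction to each group of players is the best partition of that group. It already fails when player 2 works well with player 1 and with player 3, while 1 and 3 are better off apart than as a pair. Yet the outcome may well be unique in such a situation.

We therefore allow each group its own partition, and call such an assignment a \emph{scheme}. A scheme determines a list of critical collections, and it is \emph{stable} if each of them passes one comparison. Our main theorem states that a stable scheme exists if and only if merges and splits have a unique outcome in every group of players. The theorem of \cite{AW09} is the special case of the schemes obtained by restricting a single partition. Our argument applies to arbitrary improving rules, so it also provides the extension to transfers and swaps asked for in \cite{AW09}.

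For uniqueness in the grand coalition alone our condition is sufficient but not necessary. We prove that this weaker property admits no test of comparable cost. The lower bound is unconditional for abstract comparison relations, and for TU-games it rests on standard complexity hypotheses.

We also strengthen the conclusion of \cite{AW09}. Under its hypothesis, and more generally for monotone stable schemes, an iteration that uses only best splits has $O(n^2)$ steps.

\subsection{Related work}

The closest papers are \cite{AW09} and its precursor \cite{AR06}, which treats TU-games with the utilitarian order. The latter also discusses transfers and swaps, and exhibits a game with a unique outcome but no $\Dc$-stable partition. Uses of the merge and split rules in communication networks are surveyed in \cite{SHDHB09}. More recently, \cite{Yan23} and \cite{ZH26} established convergence results for other merge and split processes, and \cite{BBW22} and \cite{FGIM24} studied convergence for deviations of single players. We know of no earlier exact criterion for uniqueness in the setting of \cite{AW09}.

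Several of our tools come from elsewhere. Critical collections are the counterpart of the minimal non-optimal solutions used in the Gr\"obner basis approach to integer programming \cite{Tho95}, and Lemma~\ref{lem:redex} adapts the basic argument of that theory. Our test runs through the subsets as in the dynamic program of \cite{Yeh86}. Bundling and colouring variables, as we do in Section~\ref{sec:test}, is a known technique for lower bounds of order $2^{n\log n}$, see e.g.\ \cite{CFG17}.

The families of coalitions that arise from monotone schemes are known as building sets \cite{Pos09}. The uncrossing argument in our application to supermodular games goes back to work on the Dilworth truncation, see \cite{Nar91}, and we claim no novelty for it.

\subsection{Plan of the paper}

Section~\ref{sec:rules} fixes the setting. Stable schemes are introduced in Section~\ref{sec:schemes} and the main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:test} deals with the cost of testing uniqueness and Section~\ref{sec:length} with the length of iterations. Section~\ref{sec:appl} contains applications to TU-games and hedonic games, and Section~\ref{sec:concl} concludes.

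\section{Collections and rules}
\label{sec:rules}

Fix a set $N=\{1,\dots,n\}$ of players. A \emph{coalition} is a non-empty subset of $N$ and a \emph{collection} is a family $C$ of pairwise disjoint coalitions. If $\bigcup C=S$, then $C$ is a \emph{partition} of $S$. The empty collection is the only partition of $\emptyset$. We write $\Bell(n)$ for the number of partitions of $N$, and recall that $\Bell(n)\le n^n$ and $\Bell(n)=n^{(1-o(1))n}$. Logarithms are to base 2.

A \emph{comparison relation} is an irreflexive and transitive relation $\pref$ that relates only partitions of the same set and satisfies
\begin{equation}\tag{m}\label{eq:m}
A\pref B\ \text{ implies }\ A\cup E\pref B\cup E
\end{equation}
for all collections $E$ with $\bigcup E\cap\bigcup A=\emptyset$. This is the notion used in \cite{AW09}, whose other monotonicity axiom follows from \eqref{eq:m} and transitivity. Unless stated otherwise, $\pref$ is an arbitrary comparison relation.

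A \emph{TU-game} assigns a real number $v(T)$ to each coalition $T$. We put $v(C):=\sum_{T\in C}v(T)$ and always equip TU-games with the \emph{utilitarian order}, in which $A\pref B$ iff $v(A)>v(B)$. Negative values are only a convenience, as adding a fixed multiple of $|T|$ to each $v(T)$ does not change this order.

A \emph{rule} is a pair $C\to D$ of collections such that $D\pref C$. It transforms any collection $C\cup E$, where $E\cap C=\emptyset$, into $D\cup E$. The rule is a \emph{merge} if $|D|=1$ and a \emph{split} if $|C|=1$.

A \emph{system} is any set of rules. When none is mentioned, we mean the system of all merges and splits. The left-hand sides of the rules of a system are its \emph{redexes}, and a collection is \emph{closed} if none of its subcollections is a redex. An \emph{iteration on $S$} is a maximal sequence of rule applications starting from a partition of $S$, and its last partition is an \emph{outcome on $S$}.

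\begin{note}\label{not:basic}
For every system and every $S\subseteq N$:
\begin{enumerate}[(i)]
\item all iterations on $S$ are finite, and the outcomes on $S$ are exactly the closed partitions of $S$;
\item if $Q$ is the only outcome on $S$, then $Q\pref C$ for every other partition $C$ of $S$.
\end{enumerate}
\end{note}
\begin{proof}
By \eqref{eq:m} and transitivity each partition in an iteration is preferred to all earlier ones. Hence none is repeated, and (ii) follows by starting from $C$. An outcome is closed by maximality, and a closed partition is the outcome of the iteration that starts from it.
\end{proof}

For a partition $P$ of $N$ let $P|_S:=\{T\cap S\mid T\in P\}\setminus\{\emptyset\}$. In this notation the two stability notions of \cite{AW09} read as follows. The partition $P$ is \emph{$\Dp$-stable} if it is preferred to all other partitions of $N$. It is \emph{$\Dc$-stable} if for every $S\subseteq N$ the restriction $P|_S$ is preferred to all other partitions of $S$. The main theorem of \cite{AW09} says that a $\Dc$-stable partition is the only outcome on $N$, the only $\Dp$-stable partition and the only $\Dc$-stable partition.

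\section{Stable schemes}
\label{sec:schemes}

A \emph{scheme} is a function $\pi$ that assigns to each $S\subseteq N$ a partition $\pi(S)$ of $S$. We call a partition $C$ of a coalition $S$ a \emph{candidate} for $S$ if
\[
C\setminus\{T\}=\pi(S\setminus T)\quad\text{for all }T\in C,
\]
and \emph{critical} if in addition $C\ne\pi(S)$. So a critical collection disagrees with the scheme, but agrees with it as soon as any one of its coalitions leaves. The collection $\{S\}$ is always a candidate, and the candidates for $S$ depend only on the values of $\pi$ on the proper subsets of $S$.

\begin{note}\label{not:count}
A coalition $S$ has at most $2^{|S|-1}$ candidates. Hence there are at most $(3^n-1)/2$ candidates in total.
\end{note}
\begin{proof}
A candidate for $S$ equals $\{T\}\cup\pi(S\setminus T)$, where $T$ is its coalition containing $\min S$. Further, $\sum_{S\neq\emptyset}2^{|S|-1}=(3^n-1)/2$.
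\end{proof}

\begin{definition}
A scheme $\pi$ is \emph{stable} if for every coalition $S$
\begin{enumerate}
\item[(s1)] $\pi(S)\pref\{S\}$, unless $\pi(S)=\{S\}$,
\item[(s2)] $\{S\}\pref C$ for every critical partition $C$ of $S$ with $|C|\ge2$.
\end{enumerate}
\end{definition}

The following example shows that a stable scheme can exist when no partition is $\Dc$-stable.

\begin{example}\label{ex:three}
Let $N=\{1,2,3\}$, let the singletons have value 0, and put
\[
v(\{1,2\})=3,\quad v(\{2,3\})=1,\quad v(\{1,3\})=-1,\quad v(N)=\theta<3.
\]
A $\Dc$-stable partition would have to put 1 with 2 and 2 with 3, while separating 1 from 3. So there is none. Let $\pi(S)$ be the partition of $S$ of the largest value, so that $\pi(N)=\{\{1,2\},\{3\}\}$. The critical collections are
\[
\{\{1\},\{2\}\},\quad\{\{2\},\{3\}\},\quad\{\{1,3\}\},\quad\{N\},\quad\{\{1\},\{2,3\}\}.
\]
The first four satisfy their conditions, and the last one does so iff $\theta>1$. Hence $\pi$ is stable iff $\theta>1$.
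\end{example}

In fact, the optimal partitions of any TU-game without ties form a stable scheme of a suitable game.

\begin{note}\label{not:complete}
Let $w$ be a TU-game in which the values of different partitions of the same set always differ by more than some $\delta>0$. Let $\pi(S)$ be the $w$-optimal partition of $S$, and put
\[
v(S):=\begin{cases}w(S)&\text{if }\pi(S)=\{S\},\\ w(\pi(S))-\delta&\text{otherwise.}\end{cases}
\]
Then $\pi$ is a stable scheme of the game $v$.
\end{note}
\begin{proof}
By optimality every $T\in\pi(S)$ satisfies $\pi(T)=\{T\}$, so $v(T)=w(T)$. Thus $v(\pi(S))=w(\pi(S))$, which gives (s1). If $C$ is a critical partition of $S$ with $|C|\ge2$, then each of its coalitions belongs to some $\pi(S\setminus T)$. So $v(C)=w(C)<w(\pi(S))-\delta\le v(S)$.
\end{proof}

\section{Stable schemes and unique outcomes}
\label{sec:main}

The main theorem rests on two lemmata. The first relates our notion to that of \cite{AW09}.

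\begin{lemma}\label{lem:dc}
If $P$ is $\Dc$-stable, then the scheme $S\mapsto P|_S$ is stable.
\end{lemma}
\begin{proof}
Condition (s1) is immediate. Let $C$ be a critical partition of $S$ with $|C|\ge2$. Each coalition of $C$ belongs to $P|_{S\setminus T}$ for some $T\in C$, so it is contained in a coalition of $P$. As $C\ne P|_S$, two different $A,B\in C$ are contained in the same coalition of $P$. If $C$ had a third element $T$, then both $A$ and $B$ would belong to $P|_{S\setminus T}$, which is impossible. So $C=\{A,B\}$ and $\{S\}=P|_S\pref C$.
\end{proof}

The proof shows that for the schemes $S\mapsto P|_S$ conditions (s1) and (s2) become the two conditions by which $\Dc$-stability is characterized in \cite{AW09}. The second lemma holds for arbitrary rules.

\begin{lemma}\label{lem:redex}
For every system and every scheme $\pi$ the following are equivalent:
\begin{enumerate}[(a)]
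\item for every $S\subseteq N$ the only outcome on $S$ is $\pi(S)$;
\item every critical collection is a redex.
\end{enumerate}
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b) By Note~\ref{not:basic} the closed collections are exactly the values of $\pi$. So a critical collection $C$ is not closed and contains a redex. Each proper subcollection of $C$ is contained in some $C\setminus\{T\}$, which is closed. Hence the redex is $C$ itself.

(b)$\Rightarrow$(a) Let $C\ne\pi(S)$ be a partition of $S$. Choose an inclusion-minimal $D\subseteq C$ with $D\ne\pi(\bigcup D)$. Then $D$ is non-empty and, by minimality, critical. So $D$ is a redex and $C$ is not closed. By Note~\ref{not:basic} some outcome on $S$ exists, and it can only be $\pi(S)$.
\end{proof}

This yields our main result.

\begin{theorem}\label{thm:main}
Let $\pref$ be a comparison relation. The merge and split rules have a unique outcome on every $S\subseteq N$ iff a stable scheme exists. Moreover, if $\pi$ is a stable scheme, then:
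\begin{enumerate}[(i)]
\item $\pi(S)$ is the outcome of every iteration on $S$, for every $S\subseteq N$ and every system that contains all merges and splits. In particular, $\pi$ is the only stable scheme.
\item $\pi(S)$ is preferred to all other partitions of $S$. In particular, $\pi(N)$ is the only $\Dp$-stable partition.
\item A partition $P$ is $\Dc$-stable iff $\pi(S)=P|_S$ for all $S\subseteq N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that every $S$ has a unique outcome, and call it $\pi(S)$. Condition (s1) holds by Note~\ref{not:basic}(ii). By Lemma~\ref{lem:redex} a critical partition $C$ of $S$ with $|C|\ge2$ is a redex. The only possible merge or split with left-hand side $C$ is $C\to\{S\}$, so (s2) holds.

Conversely, let $\pi$ be stable. We prove (i)--(iii), the first of which includes the remaining implication.

(i) A critical collection is the left-hand side of a split by (s1) or of a merge by (s2). So Lemma~\ref{lem:redex} applies.

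(ii) This follows from (i), Note~\ref{not:basic}(ii) and the asymmetry of $\pref$.

(iii) If $P$ is $\Dc$-stable, then $S\mapsto P|_S$ is stable by Lemma~\ref{lem:dc}, so it equals $\pi$ by (i). The converse follows from (ii).
\end{proof}

The theorem of \cite{AW09} is obtained by applying (i)--(iii) to the scheme of Lemma~\ref{lem:dc} and taking $S=N$.

We next add two further kinds of rules. In a \emph{transfer} some players move from one coalition to another, and in a \emph{swap} two coalitions exchange subsets of their players.

\begin{theorem}\label{thm:swap}
The system of all merges, splits, transfers and swaps has a unique outcome on every $S\subseteq N$ iff there is a scheme $\pi$ that satisfies (s1) and in which, for every critical partition $C$ of a coalition $S$,
\begin{itemize}
\item if $|C|=2$, then $D\pref C$ for some partition $D$ of $S$ with $|D|\le2$,
\item if $|C|\ge3$, then $\{S\}\pref C$.
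\end{itemize}
In that case the outcome on $S$ is $\pi(S)$.
\end{theorem}
\begin{proof}
Every rule $\{T_1,T_2\}\to\{D_1,D_2\}$ is a transfer or a swap, since it moves $T_1\cap D_2$ to $T_2$ and $T_2\cap D_1$ to $T_1$. So the two listed conditions say exactly that the critical collections with at least two coalitions are redexes. Condition (s1) makes the remaining ones redexes, and it is necessary by Note~\ref{not:basic}(ii). Now apply Lemma~\ref{lem:redex}.
\end{proof}

For instance, in Example~\ref{ex:three} the transfer of player 2 makes the outcome unique for $\theta\le1$ as well.

\section{Testing uniqueness}
\label{sec:test}

By a \emph{comparison} we mean a question of the form `does $A\pref B$ hold?'. When counting comparisons we consider deterministic procedures that have no other access to $\pref$ and are correct for all comparison relations on $N$.

\subsection{All groups of players}

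The scheme in Theorem~\ref{thm:main} need not be known in advance.

\begin{theorem}\label{thm:test}
With at most $(3^n-1)/2$ comparisons and in time $3^nn^{O(1)}$ one can find the stable scheme or establish that there is none. Every procedure deciding whether a stable scheme exists makes at least $(3^n+1)/2-2^n$ comparisons in the worst case.
\end{theorem}
\begin{proof}
We treat the coalitions $S$ in order of increasing size, so the candidates for $S$ are known when $S$ is reached. Call a candidate $C\ne\{S\}$ \emph{resistant} if $\{S\}\pref C$ fails. If there is no resistant candidate, put $\pi(S):=\{S\}$. If there is exactly one, say $C$, and $C\pref\{S\}$, put $\pi(S):=C$. Otherwise report failure. This takes at most $2^{|S|-1}$ comparisons for $S$, and the candidates can be listed as in Note~\ref{not:count}.

If no failure occurs, then $\pi$ is stable by construction. Conversely, let $\pi'$ be a stable scheme that agrees with $\pi$ on the proper subsets of $S$. By (s2) no candidate other than $\pi'(S)$ is resistant. If $\pi'(S)=\{S\}$, the procedure therefore chooses $\{S\}$. Otherwise note that all subcollections of the closed collection $\pi'(S)$ are closed, so $\pi'(S)$ is a candidate by Theorem~\ref{thm:main}(i). By (s1) it is resistant and is chosen. So the procedure returns $\pi'$.

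For the lower bound let $A\pref_0B$ mean that $B$ is a proper refinement of $A$. This comparison relation has the stable scheme that leaves every coalition whole. Given disjoint coalitions $U$ and $V$, obtain $\pref_{U,V}$ from $\pref_0$ by deleting all pairs $(A,B)$ with
\[
A\setminus B=\{U\cup V\}\quad\text{and}\quad B\setminus A=\{U,V\}.
\]
No partition lies strictly between the two members of a deleted pair, so $\pref_{U,V}$ is transitive. Adding the same coalitions to $A$ and $B$ does not affect whether $(A,B)$ is deleted, so \eqref{eq:m} holds too.

Under $\pref_{U,V}$ both $\{U,V\}$ and $\{U\cup V\}$ are closed, so there is no stable scheme. A procedure run on $\pref_0$ must therefore distinguish it from every $\pref_{U,V}$. Each comparison does so for at most one unordered pair $\{U,V\}$, and there are $(3^n-2^{n+1}+1)/2$ such pairs.
\end{proof}

\subsection{The grand coalition alone}

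Uniqueness on $N$ alone is a weaker property, but it is much more expensive to recognize.

\begin{note}\label{not:bell}
Every procedure deciding whether the outcome on $N$ is unique makes at least $\Bell(n)-1$ comparisons in the worst case.
\end{note}
\begin{proof}
Let $\{N\}$ be preferred to all other partitions of $N$, with no further preferences. Then $\{N\}$ is the only outcome on $N$. Deleting any one pair $(\{N\},C)$ gives a comparison relation under which both $\{N\}$ and $C$ are closed. So all these pairs must be examined.
\end{proof}

This argument says nothing about TU-games, which are described by only $2^n$ numbers. To treat them we encode constraint satisfaction problems. A \emph{coloured problem} consists of a set $X$ of variables with domain $\{1,\dots,K\}$, a colouring $c:X\to\{1,\dots,g\}$, and a list of constraints. Each constraint forbids one joint assignment $x_1=a_1,\dots,x_k=a_k$ to $k\ge1$ variables of pairwise different colours.

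\begin{lemma}\label{lem:csp}
For every coloured problem there is a TU-game with $n=|X|+gK+2$ players and integer values between $-1$ and $4n$ in which the outcome on $N$ is unique iff the problem has no solution. Each value can be computed in time polynomial in $n$ and the size of the problem.
\end{lemma}
\begin{proof}
The players are the variables, the \emph{markers} $(h,a)$ for each colour $h$ and each value $a$, and two more players $y$ and $z$. Let $N_0:=N\setminus\{y,z\}$. Call a coalition $T\subseteq N_0$
\begin{itemize}
\item \emph{regular} if it consists of one marker $(h,a)$ and a possibly empty set of variables of colour $h$,
\item an \emph{alarm} if, for some constraint forbidding $x_1=a_1,\dots,x_k=a_k$, it contains $x_1,\dots,x_k$ and its markers are exactly $(c(x_1),a_1),\dots,(c(x_k),a_k)$.
\end{itemize}

An assignment $f$ determines the partition $Q_f$ of $N_0$ into regular coalitions in which each $x$ is with the marker $(c(x),f(x))$. All partitions of $N_0$ into regular coalitions are of this form. We claim that
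\begin{equation}\label{eq:alarm}
f\text{ is a solution iff no union of coalitions of $Q_f$ is an alarm.}
\end{equation}
If $f$ violates a constraint, then the union of the coalitions containing its variables is an alarm. Conversely, suppose a union $T$ is an alarm for some constraint. Together with $x_i$ it contains the marker $(c(x_i),f(x_i))$. Its only marker of that colour is $(c(x_i),a_i)$, so $f(x_i)=a_i$ for all $i$. This proves \eqref{eq:alarm}.

Define the game as follows, where $T$ ranges over the subsets of $N_0$:
\begin{align*}
v(T)&:=|T|\quad\text{if $T$ is regular}, & v(\{x\})&:=0\quad\text{for }x\in X\cup\{y\},\\
v(T\cup\{z\})&:=4|T|, & v(\{y,z\})&:=1,\\
v(T\cup\{y,z\})&:=|T|+2\quad\text{if $T$ is an alarm}.
\end{align*}
All other coalitions have value $-1$.

Let $P:=\{\{y\},N_0\cup\{z\}\}$. Every coalition $U\ne\{y,z\}$ satisfies $v(U)\le4|U\cap N_0|$, and a partition containing $\{y,z\}$ has value at most $|N_0|+1$. So $v(P)=4|N_0|$ is the maximum value and $P$ is closed.

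Now let $Q$ be any closed partition of $N$. A coalition of value $-1$ can be split into singletons. For non-empty $T\subseteq N_0$ the coalition $T\cup\{y,z\}$ can be split into $T\cup\{z\}$ and $\{y\}$. So two cases remain.

\medskip\noindent\emph{Case 1}. $\{y\}\in Q$.

A coalition $T\in Q$ with $T\subseteq N_0$ would have value less than $4|T|$ and could merge with the coalition of $z$. Hence $Q=P$.

\medskip\noindent\emph{Case 2}. $\{y,z\}\in Q$.

Every other coalition of $Q$ is regular or consists of one variable. A lone variable $x$ could merge with the regular coalition containing $(c(x),1)$. Hence $Q=Q_f\cup\{\{y,z\}\}$ for some $f$.

\medskip
It remains to determine when $Q_f\cup\{\{y,z\}\}$ is closed. Splitting $\{y,z\}$ lowers the value. So does splitting a regular coalition, since the part with the marker loses value and the other parts have value at most 0. A union of two or more regular coalitions has value $-1$. Finally, merging $\{y,z\}$ with regular coalitions whose union is $T$ changes their total value from $|T|+1$ to $|T|+2$ if $T$ is an alarm, and to $-1$ otherwise. So by \eqref{eq:alarm} this partition is closed iff $f$ is a solution.
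\end{proof}

We recall two hypotheses about deterministic algorithms for the satisfiability of formulas with $m$ variables \cite{IP01}. The Exponential Time Hypothesis (ETH) states that for some $\epsilon>0$, 3-SAT cannot be decided in time $O(2^{\epsilon m})$. Its strong version (SETH) states that there is no $\delta<1$ such that $q$-SAT can be decided in time $O(2^{\delta m})$ for all $q$.

We also use the Sparsification Lemma \cite{IPZ01}. For all $q$ and $\eta>0$ there is a constant $d$ such that a $q$-CNF formula with $m$ variables can be rewritten, in time $2^{\eta m}m^{O(1)}$, as a disjunction of at most $2^{\eta m}$ $q$-CNF formulas over the same variables, each with at most $dm$ clauses.

\begin{theorem}\label{thm:seth}
Consider the problem of deciding whether the outcome on $N$ is unique in a TU-game given by its table of values, all of them integers between $-1$ and $4n$.
\begin{enumerate}[(i)]
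\item It can be solved in time $\Bell(n)^{1+o(1)}$.
\item Under SETH it cannot be solved in time $O(\Bell(n)^\gamma)$ for any $\gamma<1$.
\item Under ETH it cannot be solved in time $2^{o(n\log n)}$, and hence not in time polynomial in the size of the table.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), find by dynamic programming over the subsets which coalitions can be split. Then count the closed partitions of $N$, trying at most $2^n$ merges for each partition.

For (ii) and (iii) it suffices to show that an algorithm running in time $O(\Bell(n)^\gamma)$, where $\gamma>0$, yields an algorithm for $q$-SAT running in time $O(2^{(\gamma+\epsilon)m})$, for all $q$ and $\epsilon>0$.

Apply the Sparsification Lemma with $\eta=\epsilon/2$. In each resulting formula at most $qdm/\log m$ variables occur in more than $\log m$ clauses. Try all truth values for these variables, simplify, and discard the formulas that contain an empty clause. We are left with at most $2^{\epsilon m/2+o(m)}$ formulas in which each variable occurs in at most $\log m$ clauses.

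Fix one of them. Let $\ell:=\lfloor\log m-4\log\log m\rfloor$ and $K:=2^\ell\le m/\log^4m$. After adding dummy variables, divide the Boolean variables into $\lceil m/\ell\rceil$ bundles of size $\ell$, and view each bundle as one variable with $K$ values. A bundle shares a clause with at most $q\ell\log m\le q\log^2m$ other bundles. So a greedy colouring with $g:=\lfloor q\log^2m\rfloor+1$ colours gives different colours to the bundles of each clause.

Replace each clause by the at most $K^q$ constraints that forbid the assignments to its bundles that falsify it. The resulting coloured problem has a solution iff the formula is satisfiable. Lemma~\ref{lem:csp} turns it into a game with
\[
n=\lceil m/\ell\rceil+gK+2=(1+o(1))\,m/\log m
\]
players. Its table can be computed in time $2^{o(m)}$, and $\Bell(n)\le n^n\le2^{(1+o(1))m}$. So the total time is at most $2^{(\gamma+\epsilon/2+o(1))m}$.
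\end{proof}

\section{Length of iterations}
\label{sec:length}

Call a scheme $\pi$ \emph{monotone} if for $S\subseteq S'$ every coalition of $\pi(S)$ is contained in a coalition of $\pi(S')$. In other words, the arrival of new players never separates partners. The schemes $S\mapsto P|_S$ are monotone.

We first determine when a monotone stable scheme exists. Call a coalition $T$ \emph{cohesive} if $\{T\}$ is preferred to all other partitions of $T$, and \emph{splittable} if some partition of $T$ is preferred to $\{T\}$. Singletons are cohesive. If $\pi$ is stable, then by Theorem~\ref{thm:main}(ii) $T$ is cohesive iff $\pi(T)=\{T\}$, and it is splittable otherwise. In particular, all coalitions of the closed collection $\pi(S)$ are cohesive.

\begin{theorem}\label{thm:mono}
A monotone stable scheme exists iff
\begin{enumerate}
\item[(c1)] every coalition is cohesive or splittable, and
\item[(c2)] the union of two intersecting cohesive coalitions is cohesive.
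\end{enumerate}
In that case the outcome on $S$ consists of the maximal cohesive subsets of $S$.
\end{theorem}
\begin{proof}
($\Rightarrow$) We have just observed (c1). If $A$ and $B$ are cohesive, then by monotonicity each is contained in a coalition of $\pi(A\cup B)$. If they intersect, this is the same coalition, so $\pi(A\cup B)=\{A\cup B\}$.

($\Leftarrow$) By (c2) the maximal cohesive subsets of $S$ form a partition $\pi(S)$ of $S$, and $\pi$ is clearly monotone. Let $Q$ be a closed partition of $S$. By (c1) its coalitions are cohesive, so $Q$ refines $\pi(S)$. If a coalition of $\pi(S)$ were a union of two or more coalitions of $Q$, these could merge. So $Q=\pi(S)$, and $\pi$ is stable by Theorem~\ref{thm:main}.
\end{proof}

Given a stable scheme $\pi$, we call a split \emph{best} if it has the form $\{T\}\to\pi(T)$. In the next result neither the merges nor the order of the moves are restricted.

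\begin{theorem}\label{thm:fast}
Suppose that a monotone stable scheme exists, as is the case when some partition is $\Dc$-stable. Then every iteration of merges and splits on $N$ in which all splits are best has fewer than $3n^2/2$ steps.
\end{theorem}
\begin{proof}
For a partition $Q$ of $N$ let $\alpha(Q):=\sum_{T\in Q}|\pi(T)|$, let $\sigma(Q)$ be the number of its non-cohesive coalitions, and put
\[
\Phi(Q):=|Q|+n\bigl(\alpha(Q)+\sigma(Q)\bigr).
\]
Since $1\le\alpha(Q)\le n$ and $\sigma(Q)\le n/2$, we have $n+1\le\Phi(Q)\le n+3n^2/2$. So it suffices to show that each step decreases $\Phi$.

A best split replaces a non-cohesive coalition by cohesive ones. It leaves $\alpha$ unchanged, decreases $\sigma$ by 1 and increases $|Q|$ by at most $n-1$. So it decreases $\Phi$.

A merge $C\to\{T\}$ decreases $|Q|$, so it is enough to check that it does not increase $\alpha+\sigma$. By monotonicity $\bigcup_{U\in C}\pi(U)$ refines $\pi(T)$. Hence $\alpha$ does not increase, and it decreases if the refinement is proper.

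\medskip\noindent\emph{Case 1}. Some coalition of $C$ is not cohesive.

Then $\sigma$ does not increase either.

\medskip\noindent\emph{Case 2}. All coalitions of $C$ are cohesive.

Then $\bigcup_{U\in C}\pi(U)=C$. Moreover $C\ne\pi(T)$, since otherwise (s1) would contradict $\{T\}\pref C$. So $\alpha$ decreases, while $\sigma$ increases by at most 1.
\end{proof}

For $\pi(S)=P|_S$ this proof uses only the defining property of a $\Dc$-stable partition $P$ and the asymmetry of $\pref$. Also, every other partition of $N$ admits a move: either one of its coalitions meets two coalitions of $P$ and has a best split, or two of its coalitions lie in one coalition of $P$ and can merge. So merges and best splits lead to $P$ within the same bound even for an asymmetric relation that is not transitive, such as the majority order, which falls outside the framework of \cite{AW09}.

The quadratic order of the bound cannot be improved.

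\begin{example}
Let $n$ be even, let the singletons have value 0, and put $v(T):=|T|-n-1$ for $|T|\ge2$. The partition into singletons is $\Dc$-stable. Start from $n/2$ pairs and treat them in turn. The $j$th pair absorbs, one at a time, the $2(j-1)$ singletons released so far, and then splits into singletons. All these moves increase the value and all splits are best. Their number is $\sum_{j=1}^{n/2}(2j-1)=n^2/4$.
\end{example}

Nor can monotonicity be dropped, however the moves are chosen.

\begin{theorem}\label{thm:slow}
For every odd $n\ge5$ there is a TU-game with a stable scheme and a partition of $N$ from which every iteration of merges and splits has $2^{(n+1)/2}-4$ steps.
\end{theorem}
\begin{proof}
Write $N$ as a disjoint union $\{a,b,c\}\cup X\cup Y$ with $|X|=|Y|=k$, and let $L:=2^k$. List the subsets of $X$ as $X_1,\dots,X_L$ and those of $Y$ as $Y_1,\dots,Y_L$. For each $(i,j)$ in the sequence
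\[
(1,1),\ (2,1),\ (2,2),\ (3,2),\ \dots,\ (L,L)
\]
let $Q_{ij}$ be the partition of $N$ into
\[
\{a\}\cup X_i,\qquad \{b\}\cup Y_j,\qquad R_{ij}:=\{c\}\cup(X\setminus X_i)\cup(Y\setminus Y_j).
\]
Two of these $2L-1$ partitions share a coalition iff they are consecutive. Let $\mathcal F$ be the set of all their coalitions. Each member of $\mathcal F$ contains exactly one of $a,b,c$, and $R_{ij}$ determines $i$ and $j$. So the $Q_{ij}$ are the only partitions of $N$ into members of $\mathcal F$.

Put $w(R_{ij}):=|R_{ij}|+(i+j)/(8L)$, put $w(T):=|T|$ for the other $T\in\mathcal F$, and $w(T):=0$ for $T\notin\mathcal F$. As $(i+j)/(8L)\le1/4$, we have:
\begin{enumerate}[(a)]
\item $w(Q_{ij})>n-1/2$, and these values strictly increase along the sequence;
\item $w(Q)<n-1/2$ for all other partitions $Q$ of $N$;
\item $w(T)>w(C)$ for every $T\in\mathcal F$ and every partition $C\ne\{T\}$ of $T$.
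\end{enumerate}
Perturb $w$ slightly, keeping these strict inequalities, so that different collections have different values. Define $\pi$ and $v$ as in Note~\ref{not:complete}, except that $v(N):=n-1/2$. Then $\pi(N)=Q_{LL}$, and by (c) $v$ agrees with $w$ on $\mathcal F$.

To see that $\pi$ is still stable we only need to check the conditions for $S=N$. Condition (s1) follows from (a). A partition $Q_{ij}\ne Q_{LL}$ shares a coalition $T$ with its successor, so by (a) $Q_{ij}\setminus\{T\}\ne\pi(N\setminus T)$. Thus no $Q_{ij}$ is critical. By (b) every critical partition $C$ of $N$ with $|C|\ge2$ therefore satisfies $v(C)=w(C)<v(N)$, which is (s2).

Consider now an iteration from $Q_{11}$. Each partition $Q$ in it satisfies $v(Q)>n-1/2$, so $Q\ne\{N\}$. Its refinement $\bigcup_{T\in Q}\pi(T)$ has $w$-value at least $v(Q)$, so by (b) it is some $Q_{ij}$. Hence $Q$ either is some $Q_{ij}$ or has two coalitions, and merges and splits alternate.

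A merge leads from $Q_{ij}$ to $\{T,N\setminus T\}$ with $T\in Q_{ij}$. By (c) $\pi(T)=\{T\}$, so $T$ is not splittable. The next step thus leads to a partition of the sequence that contains $T$ and has a larger value, that is, to the successor of $Q_{ij}$. By Theorem~\ref{thm:main} the iteration ends in $Q_{LL}$, so it has $2(2L-2)=2^{(n+1)/2}-4$ steps.
\end{proof}

\section{Applications}
\label{sec:appl}

We illustrate the results with two classes of games that in general have no $\Dc$-stable partition.

\subsection{Supermodular TU-games}

Suppose that
\begin{equation}\label{eq:super}
v(A\cup B)+v(A\cap B)\ge v(A)+v(B)\quad\text{whenever }A\cap B\ne\emptyset,
\end{equation}
and that $v(T)\ne v(C)$ for every partition $C\ne\{T\}$ of a coalition $T$. For instance, take a convex game and add a constant $\lambda$ to the value of every coalition. Then \eqref{eq:super} holds for all $\lambda$, and the second assumption for all but finitely many.

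The second assumption gives (c1). To verify (c2), let $A$ be cohesive and let $T_1,\dots,T_k$, with $k\ge2$, be disjoint coalitions that meet $A$ and together cover it. Apply \eqref{eq:super} to $A\cup T_1\cup\dots\cup T_{j-1}$ and $T_j$ for $j=1,\dots,k$. Summing up we get
\[
v(T_1\cup\dots\cup T_k)-\sum_{j=1}^kv(T_j)\ \ge\ v(A)-\sum_{j=1}^kv(A\cap T_j)\ >\ 0,
\]
so $T_1,\dots,T_k$ can merge.

Now let $A$ and $B$ be intersecting cohesive coalitions and take any partition of $A\cup B$. Merge the coalitions that meet $A$, if there are several, and then do the same for $B$. The result is $\{A\cup B\}$, so $A\cup B$ is cohesive. Hence Theorems~\ref{thm:main}, \ref{thm:mono} and \ref{thm:fast} apply.

As a concrete case, take a graph on $N$ and let $v(T)$ be $\lambda$ plus the number of edges inside $T$, where $0<\lambda<1$ is irrational. The cohesive coalitions are the connected ones, so the outcome is always the partition into connected components. A $\Dc$-stable partition exists only if all components are cliques.

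\subsection{Hedonic games}

Let $\mathcal B$ be a \emph{building set}, that is, a family of coalitions that contains all singletons and the union of any two of its members that intersect. Suppose that each player in a coalition $T$ has utility $|T|$ if $T\in\mathcal B$ and 0 otherwise. Compare partitions of the same set by Pareto dominance, which is a comparison relation.

Every coalition in $\mathcal B$ is cohesive, and every other coalition can be split into singletons. So by Theorem~\ref{thm:mono} the outcome on each $S$ consists of the maximal members of $\mathcal B$ contained in $S$, and Theorem~\ref{thm:fast} applies. The hedonic example of \cite{AW09} corresponds to the case in which $\mathcal B$ consists of all non-empty subsets of the coalitions of one partition.

Different building sets give different schemes. For $n\ge4$ we obtain a building set by taking the singletons, all coalitions with more than $n/2$ players, and any family of coalitions with $\lfloor n/2\rfloor$ players. So at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ monotone stable schemes occur, whereas $\Dc$-stable partitions account for only $\Bell(n)\le n^n$ schemes.

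\section{Conclusions}
\label{sec:concl}

Stable schemes describe exactly the comparison relations for which merges and splits have a unique outcome in every group of players. The $\Dc$-stable partitions correspond to the schemes obtained by restriction. The monotone stable schemes form an intermediate class, in which best splits guarantee convergence in a quadratic number of steps. Uniqueness in all groups can be tested with about $3^n/2$ comparisons, while for the grand coalition alone, under SETH, exhaustive search is essentially optimal even in TU-games.

Our criterion concerns the identity of the outcome. In games with ties one could ask instead when all outcomes have the optimal value, and at what cost this can be tested.

\end{document}
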